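# ITERATIVE METHODS FOR CONCAVE PROGRAMMING WITH FINITELY MANY MESSAGES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Uzawa's method [1, §§4–5] solves a concave program by quoting prices for $m$ factors, observing the resulting excess supplies, and revising the prices. Each observation consists of $m$ real numbers. In the present paper we ask how fast equilibrium can be reached, by any method, if observations must be expressed in a *language* of $N$ messages fixed beforehand, each standing for a convex set of excess supply vectors. Reports of shortage or surplus, rounded figures, and nearest-point codes are all of this kind. The question is a quantitative form of the problem of informational requirements studied by Hurwicz [2] and by Saari and Simon [3].

The restrictions will be linear and all binding at the optimum, and the Hessian of the dual function will lie between $I$ and $\kappa I$. The equilibrium prices lie in the unit cube and are wanted to within $1/\kappa$; trial prices may have either sign. With logarithms to the base 2, put $L=\log\kappa$ and $r=L/\log N$. We shall prove that the best language, used in the best way, requires
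$$L^{\log r+O(\log\log 4r)}$$
rounds, provided that $\kappa$ is large, $2\log L\leqq m\leqq L^A$ for a fixed $A$, and $m^2L^5\leqq N\leqq\sqrt\kappa$. In this range, therefore, messages of $O(\log\log\kappa)$ binary digits suffice for a quasi-polynomial number of rounds, $L^{(1+o(1))\log L}$. A number polynomial in $L$ is attainable if, and only if, the number of digits is of the order of $\log\kappa$.

We first construct a method in which a few markets serve to measure the others, each additional market doubling the number of digits obtained. We then prove a lower bound valid for every language and every process, random or not. Finally, the two bounds are compared, and the lower one is applied to rounded excess supplies.

With exact observations, Uzawa's method takes $O(\kappa\log m\kappa)$ rounds and the method of centers of gravity [4] takes $O(m\log m\kappa)$. Magnússon et al. [5] showed that gradient methods still converge with suitable finite sets of directions. If the price-setter may put a newly chosen threshold question in every round, polynomially many one-digit answers suffice; see Basu et al. [6], and [7] for lower bounds. Our lower bound is thus the cost of fixing the language. Anikin et al. [8] treat the language of signs on special classes of functions, with a logarithmic lower bound. Vasin and Gasnikov [9] obtain lower bounds for gradients with adversely chosen relative errors, whereas our messages are free of error.

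Several devices are borrowed. The squaring of coefficients in Section 3 is modeled on Fischer and Rabin [10], and the elimination in Lemma 1 on Ferrante and Rackoff [11]. Lemma 2 uses McShane's formula [12], and Lemma 4 is a random variant of Alberti's construction [13]. The plan of building the problem as the process runs is that of Nemirovski and Yudin [14].

## 2. Concave Programming and Price Processes

We are concerned with

PROBLEM A. *Maximize $f(x)$ under the $m$ linear restrictions $Bx\leqq b$.*

Our first assumption is that

(a) *$f$ has a continuous negative definite Hessian, and for every real $m$-vector $u$ the Lagrangian $f(x)+u\cdot(b-Bx)$ attains a maximum $D(u)$, at a point $x(u)$.*

The gradient of $D$ is then the vector of excess supplies,
$$G(u)=b-Bx(u).$$
For a given number $\kappa\geqq2$, we assume further that

(b) *the Hessian of $D$ lies everywhere between $I$ and $\kappa I$*, and

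(c) *$G(\bar u)=0$ for some $\bar u\in[0,1]^m$.*

Thus $\bar u$ minimizes $D$, and $x(\bar u)$ solves Problem A.

A *language* of $N$ messages is a partition of $\mathbb R^m$ into at most $N$ convex sets. A *process* quotes real vectors $u(1),u(2),\dots$, and after each quotation is told which set contains $G(u(t))$. A quotation may depend in any measurable way on the earlier messages and on chance. The language and the process may depend on $m$ and $\kappa$, but not on $f$, $B$, or $b$.

A process *succeeds in $R$ rounds* if, for every problem satisfying (a), (b), and (c), it stops after at most $R$ quotations and, with probability at least $1/2$, the last one satisfies
$$|u-\bar u|\leqq1/\kappa. \tag{1}$$
The least such $R$, over all processes and all languages of $N$ messages, is denoted by $R(m,\kappa,N)$. Only rounds are counted, not arithmetic.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to the latter. A prime denotes transposition, and $C,C_0,C_1$ denote absolute constants.

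## 3. The Method of Auxiliary Markets

An integer vector with entries up to $H^2$ can be written $c=H\alpha+\beta$, where $\alpha$ and $\beta$ have entries up to $H$. If a spare variable $\xi$ is adjusted until $\xi-\alpha\cdot z=0$, then $H\xi+\beta\cdot z$ equals $c\cdot z$. Hence sign tests with small coefficients yield a test with large ones. We shall take for $\xi$ the excess supply in one of the markets, measured in so small a unit that the adjustment hardly disturbs $z$.

THEOREM 1. *Let $1\leqq q<m$ and $Y=\lceil2m\kappa\rceil$. There is a language of $N$ messages, with*
$$\log N\leqq\log2m+(q+1)(3+2^{3-q}\log Y), \tag{2}$$
*in which a deterministic process succeeds in $m^2(Cq^2\log Y)^{q+2}$ rounds.*

PROOF. Put
$$\varepsilon=Y^{-20q},\qquad \varepsilon_j=\varepsilon^{q+1-j},\qquad e_j=Y^{10j+1-15q},\qquad H_j=\lceil Y^{2^{j+2-q}}\rceil .$$
For $j\leqq q$ we have $e_j\leqq Y^{-4}$ and $H_j\leqq H_q=Y^4$; also $H_{j+1}\leqq H_j^2$.

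Number from $1$ to $M$ all pairs $(k,c)$ in which $q<k\leqq m$ and $c$ is an integer $(q+1)$-vector with $\|c\|\leqq H_1$. The message for a vector $g$ states whether $g_1/\varepsilon_1$ is below $1$, is at least $M+1$, or lies in one of the intervals $[i,i+1)$, $1\leqq i\leqq M$. In the last case it states $i$, and also whether
$$c\cdot(g_2/\varepsilon_2,\dots,g_q/\varepsilon_q,\ g_k,\ 1)\geqq0$$
for the $i$th pair $(k,c)$. These $2M+2$ sets are convex. Since $M+1\leqq m(2H_1+1)^{q+1}$ and $2H_1+1\leqq5Y^{2^{3-q}}$, we obtain (2), and also
$$M+1\leqq Y^{5q+6},\qquad mY^4\kappa\varepsilon(M+1)\leqq e_1. \tag{3}$$

Let $D_j(u_{j+1},\dots,u_m)$ be the minimum of $D$ over $u_1,\dots,u_j$, with $D_0=D$. Its Hessian is a Schur complement of that of $D$, so it too satisfies (b). Fix $k>q$, write $\partial_i$ for $\partial/\partial u_i$, and put
$$z^j=(\partial_{j+1}D_j/\varepsilon_{j+1},\dots,\partial_qD_j/\varepsilon_q,\ \partial_kD_j,\ 1).$$
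For $j\geqq1$ this vector has at most $m$ components. A *test of order $j$* is a procedure which, given $k$, any $v=(u_{j+1},\dots,u_m)$, and an integer vector $c$ with $\|c\|\leqq H_j$, returns $s=\pm1$ such that
$$s\,c\cdot z^j(v)\geqq-e_j\|z^j(v)\|. \tag{4}$$

We construct the test of order $j+1$ for $j=0,\dots,q-1$. Let $v=(u_{j+2},\dots,u_m)$ be given, and write
$$z^*=z^{j+1}(v),\qquad Z=\|z^*\|\geqq1,\qquad z^j(y,v)=(\xi(y),z(y)).$$
By (b), $\xi$ increases with slope between $1/\varepsilon_{j+1}$ and $\kappa/\varepsilon_{j+1}$. At its zero $y^*$ we have $z(y^*)=z^*$. Therefore
$$\|z(y)-z^*\|\leqq\kappa|y-y^*|/\varepsilon_{j+2}\leqq\kappa\varepsilon|\xi(y)|. \tag{5}$$
Put $W=\kappa(|v|+m)$. From (b) and (c), $|y^*|\leqq1+W$ and $Z\leqq W/\varepsilon_{j+2}$. Hence $[-3W,3W]$ contains every $y$ with $|\xi(y)|\leqq Y^{5q+6}Z$. The bisections in $y$ will start from this interval.

Suppose first that $j=0$, and let $(k,c)$ be the $i$th pair. Quote prices $(y,v)$ and bisect until $\xi(y)\in[i,i+1)$. The messages show on which side this target lies, and its length in $y$ is at least $\varepsilon_1/\kappa$. The last message gives the sign of $c\cdot z(y)$. By (3) and (5), this is a test of order 1.

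Now let $j\geqq1$ and $H=H_j$. Write $c=H\alpha+\beta$ with integer vectors satisfying $\|\alpha\|,\|\beta\|\leqq H$, and put $\xi^*=\alpha\cdot z^*$, so that $|\xi^*|\leqq mHZ$. The procedure is

$$\text{(I)}\qquad\begin{cases}\text{bisect in } y\text{, applying the test of order } j \text{ to }(1,-\alpha),\\ \qquad\text{until the interval is shorter than }\varepsilon_{j+1}e_j/\kappa;\\ \text{at its right end, return the test of order } j \text{ applied to }(H,\beta).\end{cases}$$

By (3), (4), and (5), each answer during the bisection satisfies
$$s(\xi-\xi^*)\geqq-2e_j(|\xi|+Z)\geqq-2e_j(|\xi-\xi^*|+2mHZ).$$
It is thus the true sign of $\xi-\xi^*$ unless $|\xi-\xi^*|\leqq8mHe_jZ$. Since $\xi$ varies by at most $e_j$ on the final interval, at its right end we have
$$|\xi-\xi^*|\leqq9mHe_jZ,\qquad |\xi|\leqq2mHZ. \tag{6}$$
In the same way, the last answer satisfies
$$s(H\xi+\beta\cdot z^*)\geqq-2e_j(|\xi|+Z)\geqq-6mHe_jZ.$$
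But $H\xi+\beta\cdot z^*=c\cdot z^*+H(\xi-\xi^*)$. Consequently
$$s\,c\cdot z^*\geqq-15mH^2e_jZ\geqq-e_{j+1}Z,$$
and (I) is a test of order $j+1$.

The test of order $q$ will be used only for $v\in[0,1]^{m-q}$. In passing to the next lower order, $|v|+m$ grows by a factor at most $Y$. Every bisection therefore has $O(q^2\log Y)$ steps, and the whole test takes at most $(Cq^2\log Y)^q$ rounds.

For such $v$ we have $\|z^q(v)\|\leqq Y/2$. Taking $c=(Y^3,-h)$, with an integer $|h|\leqq Y^4$, we compare $Y^3\partial_kD_q(v)$ with $h$ to within 1. Bisection in $h$ finds $\partial_kD_q(v)$ to within $2Y^{-3}$. Thus $O(m\log Y)$ tests give a vector $\hat g$ with
$$|\hat g-\nabla D_q(v)|\leqq\nu=1/(8\kappa^2).$$
Starting from the cube $[0,1]^{m-q}$, we now iterate:

$$\text{(II)}\qquad\begin{cases}\text{measure }\hat g\text{ at the center of gravity } v \text{ of the remaining set;}\\ \text{stop if }|\hat g|\leqq3\kappa\nu;\\ \text{otherwise discard all } v_1 \text{ with }\hat g\cdot(v_1-v)>0.\end{cases}$$

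Let $\bar v$ minimize $D_q$, and put $d=|v-\bar v|$. If we do not stop, then $d\geqq2\nu$, whence $\hat g\cdot(v-\bar v)\geqq d^2/2$ and $|\hat g|\leqq2\kappa d$. No point within $\nu/(2\kappa)$ of $\bar v$ is discarded, and so the volume remains at least $(\nu/(2\kappa m))^m$. By Grünbaum's theorem [15], a cut through the center of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume. Hence (II) stops after $O(m\log Y)$ steps, which gives the stated number of rounds.

It remains to verify (1) for the last quotation $u$. It was made in the last call of a test of each order. Put $Z_j=\|z^j(u_{j+1},\dots,u_m)\|$. Then $Z_q\leqq Y$, and (5) and (6) give $Z_j\leqq Y^5Z_{j+1}$ for $1\leqq j<q$. So $|\partial_{j+1}D_j|\leqq\varepsilon Z_j\leqq1/Y$ for these $j$, while $|\partial_1D|\leqq\varepsilon(M+1)\leqq1/Y$. Applying (b) to each successive minimization, we get
$$|u-\bar u|^2\leqq2[D(u)-D(\bar u)]\leqq\sum_{j=0}^{q-1}(\partial_{j+1}D_j)^2+|\nabla D_q|^2\leqq\frac q{Y^2}+(4\kappa\nu)^2\leqq\frac1{\kappa^2},$$
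q.e.d.

## 4. Deformations That Preserve the Messages

To bound the number of rounds from below, we shall repeatedly move the equilibrium without altering the messages already sent. This section supplies the tools.

Let a language of $N\geqq2$ messages be given. For each pair of its nonempty sets, choose a nonconstant affine function that is nonnegative on one and nonpositive on the other. Two vectors at which all these *separating functions* have the same nonzero signs receive the same message.

Fix $1\leqq J\leqq m$ and $0<\theta\leqq1/3$, and put
$$K=N^{2^J},\qquad\sigma=\theta/(2Km).$$

LEMMA 1. *There are an $m\times m$ matrix $B$, with singular values between $2$ and $2\sigma^{-J}$, and families $\mathcal L_1,\dots,\mathcal L_J$, each of at most $K$ affine functions of $p\in\mathbb R^m$, such that:*

(i) *$\mathcal L_j$ contains $p_j$, and its members have the form*
$$\ell(p)=p_j-c_\ell-\sum_{i>j}e_{\ell i}p_i,\qquad\sum_{i>j}|e_{\ell i}|\leqq\theta;$$

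(ii) *each separating function, evaluated at $Bp$, is a nonzero multiple of a member of $\mathcal L_1$;*

(iii) *for $j<J$, the difference of two members of $\mathcal L_j$ is a constant or a multiple of a member of $\mathcal L_{j+1}$.*

PROOF. At stage $j$ we have orthonormal coordinates $y$ and at most $K$ nonconstant affine functions of $y_j,\dots,y_m$. At stage 1 these are the separating functions.

The inner product of a given unit vector with a uniformly random one, in dimension at most $m$, has modulus below $t$ with probability at most $t\sqrt m$. We can therefore rotate $y_j,\dots,y_m$ so that, in each function, the coefficient of $y_j$ has modulus at least $1/(2K\sqrt m)$ times the length of the gradient. Divide by that coefficient and adjoin $y_j$, to form $\mathcal L_j$. Pass the nonconstant differences, one for each pair, to the next stage.

By induction, $\mathcal L_j$ has at most $N^{2^j}$ members. In each of them the coefficients of $y_{j+1},\dots,y_m$ form a vector of length at most $2K\sqrt m$, and later rotations preserve this. Finally substitute $y_i=2\sigma^{i-J-1}p_i$ for $i\leqq J$ and $y_i=2p_i$ for $i>J$, and normalize again. The resulting map from $p$ to $g$ is the required $B$, q.e.d.

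We measure the distance of a real number $y$ from the constants $c_\ell$ by
$$\psi_j(y)=\Big(\sum_{\ell\in\mathcal L_j}|y-c_\ell|^{-1/2}\Big)^{-2},$$
with $\psi_j(c_\ell)=0$. This function tends to infinity with $|y|$, and $\psi_j(y)\leqq\min_\ell|y-c_\ell|\leqq|y|$. It is 1-Lipschitz, since its derivative has modulus at most $\sum t_\ell^3/(\sum t_\ell)^3$, where $t_\ell=|y-c_\ell|^{-1/2}$. We write $\psi_j(p)$ for $\psi_j(p_j)$.

LEMMA 2. *Let $1\leqq k\leqq J$ and $0\leqq a\leqq\eta\leqq1/2$. Let $V:\mathbb R^m\to[0,1]$ be 1-Lipschitz and vanish for $\|p\|\geqq1$. There is a $2\eta$-Lipschitz map $\Delta:\mathbb R^m\to\mathbb R^m$, with $\Delta_k=aV$ and $\|\Delta\|\leqq aV$, such that*
$$|\ell(p+\Delta(p))-\ell(p)|\leqq\eta|\ell(p)| \tag{7}$$
*for all $\ell\in\mathcal L_1$, whenever $V(p)=0$ or $\psi_i(p)\geqq2\theta$ for some $i<k$.*

PROOF. Put $\Delta_k=aV$, and $\Delta_j=0$ for $j>k$. For $j=k-1,\dots,1$ in turn, define $d_\ell=\sum_{i>j}e_{\ell i}\Delta_i$ for $\ell\in\mathcal L_j$, and
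$$P_j=\max_{\ell\in\mathcal L_j}(d_\ell-\eta|\ell|),\qquad Q_j=\min_{\ell\in\mathcal L_j}(d_\ell+\eta|\ell|),\qquad\Delta_j=\operatorname{median}(0,P_j,Q_j).$$
Inductively, $|\Delta_j|\leqq\max|d_\ell|\leqq\theta aV$, and the Lipschitz constant of $\Delta_j$ is at most $2\eta\theta+\eta(1+\theta)\leqq2\eta$.

For $\ell\in\mathcal L_j$, the left side of (7) is $|\Delta_j-d_\ell|$. Hence (7) holds throughout $\mathcal L_j$ as soon as $P_j\leqq Q_j$.

The case $V(p)=0$ is immediate. Otherwise $\|p\|<1$, and $\psi_i(p)\geqq2\theta$ gives $|\ell(p)|\geqq\theta$ for $\ell\in\mathcal L_i$. Since $|d_\ell|\leqq\theta\eta$, we have $P_i\leqq0\leqq Q_i$, and (7) holds on $\mathcal L_i$. If it holds on $\mathcal L_{j+1}$, then by (iii), for $\ell,\tilde\ell\in\mathcal L_j$,
$$|d_\ell-d_{\tilde\ell}|\leqq\eta|\ell(p)-\tilde\ell(p)|\leqq\eta|\ell(p)|+\eta|\tilde\ell(p)|.$$
This means that $P_j\leqq Q_j$. Thus (7) descends to $\mathcal L_1$, q.e.d.

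The next lemma shows that a random displacement tends to avoid the constants $c_\ell$. It is essential that its second estimate does not involve $K$.

LEMMA 3. *Let $a$ be uniform on $[0,\eta]$, where $0<\eta\leqq1$, and let $V>0$. The expectation of $\psi_j(y+aV)^{-1/2}$ is at most $3K(\eta V)^{-1/2}$. If $\psi_j(y_0)\geqq\tau>0$ for some $y_0$ with $|y_0-y|\leqq V$, it is also at most $6(\eta\tau)^{-1/2}$.*

PROOF. For any $c$, the expectation of $|y+aV-c|^{-1/2}$ is at most $3(\eta V)^{-1/2}$. This proves the first assertion. If $|y_0-c|\leqq4V$, that bound is at most $6(\eta|y_0-c|)^{-1/2}$. If $|y_0-c|>4V$, the same estimate follows from $|y+aV-c|\geqq|y_0-c|/2$. Summation over the $c_\ell$ proves the second assertion, q.e.d.

The deformations just constructed need not be gradients, while an excess supply function must be one. This is remedied by

LEMMA 4. *Let $h:\mathbb R^m\to\mathbb R^m$ be $\lambda$-Lipschitz, with $\|h\|\leqq\lambda$. Let $S\geqq1$ be an integer and $0<\delta<1$. There is a random smooth function $E$, whose gradient and Hessian have Euclidean and operator norms at most $Cm^4S^3\lambda/\delta^2$ everywhere, such that for each fixed $w$,*
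$$\|\nabla E(w)-h(w)\|\leqq2^{-S}\lambda$$
*with probability at least $1-\delta$.*

PROOF. Translate the dyadic cubes of sides $2^{-s}$, $0\leqq s\leqq S$, by a vector uniform in $[0,1]^m$. For a cube $Q$ with center $w_Q$, put $h_Q=h(w_Q)$ if $s=0$, and otherwise let $h_Q$ be $h(w_Q)$ minus the value of $h$ at the center of the parent cube. Then $\|h_Q\|\leqq2^{-s}\lambda$.

Put $\beta=\delta/(m(S+1))$. Let $\chi$ be a product of smooth cutoff functions, supported inside the unit cube centered at $0$ and equal to 1 on the concentric cube of side $1-\beta$. Its first and second partial derivatives may be bounded by $C/\beta$ and $C/\beta^2$. Define
$$E(w)=\sum_Q\chi(2^s(w-w_Q))\;h_Q\cdot(w-w_Q).$$
The first and second partial derivatives of each term are $O(m\lambda/\beta^2)$, and each point lies in at most $S+1$ supports. This gives the bounds on $E$.

With probability at least $1-m\beta(S+1)=1-\delta$, the cutoffs of all $S+1$ cubes containing $w$ equal 1 near $w$. Then $\nabla E(w)$ telescopes to the value of $h$ at the center of the smallest cube, q.e.d.

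## 5. A Lower Bound for Every Language

We can now establish

THEOREM 2. *There is an absolute constant $C_0$ with the following property. If the integers $1\leqq J\leqq m$, $n\geqq2$, and $N\geqq2$ satisfy*
$$C_0J^2\{2^J\log N+n\log(mLn^J)\}\leqq L, \tag{8}$$
*then $R(m,\kappa,N)\geqq n^J$.*

PROOF. Put $T=n^J-1$, and let a language and a process of $T$ rounds be given. A process that stops early may be supposed to repeat its last quotation. With $C_1$ sufficiently large, set
$$\eta=(C_1mLT)^{-6},\qquad\gamma=\frac{\eta}{(200T^2)^2},\qquad\omega=\frac{\gamma^n}{8TK^2},\qquad\theta=\omega^{J+1},$$
and apply Lemma 1. For large enough $C_0$, condition (8) implies
$$\kappa\geqq\sigma^{-2J-2}. \tag{9}$$
In particular, $1/\kappa\leqq\theta\leqq\eta$.

For $0\leqq t\leqq T$, let $s_1(t),\dots,s_J(t)$ be the digits of $t$ in base $n$, beginning with the units. Put $s_{J+1}=0$, $\psi_{J+1}(p)=\|p\|$, and
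$$\tau_j(t)=\Big(1-\frac t{2T}\Big)\omega^{J+1-j}\gamma^{s_j(t)}\qquad(j=1,\dots,J+1).$$
All these numbers lie between $2\theta$ and $1$. We call $p$ *safe at time $t$* if $\psi_j(p)\geqq\tau_j(t)$ for some $j$. A safe point has $\|p\|\geqq2\theta$.

For $t\geqq1$, let $k$ be the place of the digit that increases in passing from $t-1$ to $t$. Let $V(p)$ be the positive part of the least of the numbers
$$\operatorname{dist}\big(p_k,\{y\mid\psi_k(y)\geqq\tau_k(t-1)\}\big),\qquad\tau_j(t-1)-\psi_j(p)\quad(k<j\leqq J+1).$$
Draw $a$ uniformly from $[0,\eta]$ and $\zeta$ uniformly from $[0,\kappa^{-t}]$, all drawings being independent. With $\Delta$ from Lemma 2, define
$$\Psi_t(p)=p+\Delta(p)+(\zeta,0,\dots,0).$$

This map has two properties. The first is that *(7) holds on $\mathcal L_1$ at every point safe at time $t-1$.* Indeed, safety through an index $j\geqq k$ gives $V(p)=0$, and safety through $j<k$ gives $\psi_j(p)\geqq2\theta$.

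The second is that, *for any fixed $p$,*
$$\Pr\{\Psi_t(p)\text{ is not safe at time }t\}\leqq1/(20T^2). \tag{10}$$
To see this, put $\mu=2K^2\omega^{J+1-k}$ and $\tau=\tau_k(t-1)$. Then
$$\mu\geqq K^2\tau,\qquad\tau_k(t)\leqq\gamma\tau,\qquad\tau_j(t-1)-\tau_j(t)\geqq2\mu\quad(j>k).$$
If $\tau_j(t-1)-\psi_j(p)\leqq\mu$ for some $j>k$, then $p$ moves by at most $\eta\mu+1/\kappa\leqq\mu$, and its image is safe through $j$.

Otherwise $V(p)$ either exceeds $\mu$ or equals the distance in its definition. If $V(p)=0$, then $\psi_k(p)\geqq\tau\geqq2\gamma\tau$. If $V(p)>0$, one of the two estimates of Lemma 3 bounds the expectation of $\psi_k(p_k+aV(p))^{-1/2}$ by $6(\eta\tau)^{-1/2}$. In either case, by Markov's inequality,
$$\psi_k(p+\Delta(p))\geqq2\gamma\tau$$
except with probability at most $6(2\gamma/\eta)^{1/2}\leqq1/(20T^2)$. As $\zeta\leqq\theta\leqq\tau_k(t)$, the image is then safe through $k$. This proves (10).

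Now put $p^t=\Psi_t\circ\cdots\circ\Psi_1$ and $u^0=(\frac12,\dots,\frac12)$. Consider the following fictitious run of the process:

$$\text{(III)}\qquad w_t=B'(u(t)-u^0),\qquad\text{the $t$th message is that of }Bp^t(w_t).$$

The points $p^{t-1}(w_s)$, $s\leqq t$, are independent of the drawings at time $t$. By (10), except with probability $1/20$,
$$p^t(w_s)\text{ is safe at time }t\qquad(1\leqq s\leqq t\leqq T). \tag{11}$$
Each $\ell\in\mathcal L_1$ has coefficient 1 in $p_1$. The drawings of $\zeta$ therefore ensure that, except with probability $16TK/\kappa\leqq1/20$,
$$|\ell(p^s(w_s))|\geqq8\kappa^{-s-1}\qquad(\ell\in\mathcal L_1,\ 1\leqq s\leqq T). \tag{12}$$
When (11) and (12) hold, each step $t>s$ changes the value of $\ell$ at the image of $w_s$ by at most the fraction $\eta$ of itself, plus $\kappa^{-t}$. Since $(1-\eta)^T\geqq1/2$, its sign never changes, and
$$|\ell(p^T(w_s))|\geqq2\kappa^{-T-1}. \tag{13}$$

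We next realize the run by an actual problem. The map $h(w)=p^T(w)-w$ satisfies the hypothesis of Lemma 4 with $\lambda=4\eta T$. Apply that lemma with $S=\lceil(T+1)L\rceil$ and $\delta=1/(20T)$, drawing the translation independently of the run, and put
$$F(w)=\tfrac12|w|^2+E(w).$$
By the choice of $\eta$, the gradient and Hessian of $E$ have norms at most $1/2$. Except with probability $1/20$,
$$\|\nabla F(w_s)-p^T(w_s)\|\leqq\kappa^{-T-1}\qquad(1\leqq s\leqq T). \tag{14}$$

Take $b=0$ and
$$f(x)=\min_w\{F(w-B'u^0)+w\cdot x\}.$$
By conjugacy, $f$ is smooth with Hessian between $-2I$ and $-\frac23I$, so that (a) holds, and
$$D(u)=F(w),\qquad G(u)=B\nabla F(w),\qquad\text{where } w=B'(u-u^0).$$
The Hessian of $D$ lies between $2I$ and $6\sigma^{-2J}I$, and (b) follows from (9). The zero of $\nabla F$ has length at most $1/2$. Hence $|\bar u-u^0|\leqq1/4$, which gives (c).

Suppose that (11), (12), and (14) hold. By (13) and (14), every $\ell\in\mathcal L_1$ has the same nonzero sign at $\nabla F(w_s)$ as at $p^s(w_s)$. The messages in (III) are then the true messages, and by induction on $t$ the fictitious run is the true run. Moreover, (11) and (14) give $\|\nabla F(w_s)\|\geqq\theta$, so that $|G(u(s))|\geqq2\theta$. Consequently, by (9),
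$$|u(s)-\bar u|\geqq\theta\sigma^{2J}/3>1/\kappa\qquad(1\leqq s\leqq T).$$

This happens with probability at least $17/20$. Since $F$ was drawn independently of the chance moves of the process, there is a fixed $F$ for which the process fails with at least that probability, q.e.d.

The matrix $B$ in this proof is determined by the language and the parameters, and $b=0$. The bound therefore remains valid when only $f$ is unknown. It applies all the more when quotations must be nonnegative, or when problems with slack restrictions are also admitted.

## 6. The Least Number of Rounds

Each auxiliary market in Section 3 squares the range of the available coefficients, and each elimination in Section 4 at most squares the number of affine functions. The two bounds accordingly have the same leading term.

THEOREM 3. *Fix $A\geqq1$, and let $L=\log\kappa$ and $r=L/\log N$. For all sufficiently large $\kappa$, and all $m$ and $N$ with*
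$$2\log L\leqq m\leqq L^A,\qquad m^2L^5\leqq N\leqq\sqrt\kappa,$$
*the least number of rounds for problems satisfying* (a), (b), *and* (c) *is*
$$R(m,\kappa,N)=L^{\log r+O(\log\log4r)}, \tag{15}$$
*where the implied constant depends only on $A$. In particular, within this range $R$ is bounded by a fixed power of $L$ if, and only if, $N$ is at least a fixed positive power of $\kappa$.*

PROOF. We have $2\leqq r\leqq L$. Since $(\log t)/t$ decreases for $t\geqq3$,
$$\log r\cdot\frac{\log\log L}{\log L}=O(\log\log4r). \tag{16}$$

In Theorem 1 take $q=\lceil\log r+\log\log r\rceil+10$. For large $\kappa$ we have $q<m$ and $\log Y\leqq2L$. As $q+1\leqq14\log r$,
$$(q+1)2^{3-q}\log Y\leqq\frac{L}{4r}=\tfrac14\log N,$$
while
$$\log2m+3(q+1)\leqq\tfrac34\log(m^2L^5)\leqq\tfrac34\log N.$$
The language of Theorem 1 thus has at most $N$ messages, and
$$\frac{\log R}{\log L}\leqq2A+(q+2)\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big).$$
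With (16), this is the upper estimate in (15).

In Theorem 2, where we may suppose $C_0\geqq1$, take
$$J=\lfloor\log r-2\log\log r-\log2C_0\rfloor,\qquad n=\Big\lfloor\frac{L}{2C_0(A+2)(\log L)^4}\Big\rfloor .$$
If $J<1$, then $r$ is bounded and $R\geqq1$ suffices. Otherwise $J\leqq\log r\leqq m$, and each of the two terms on the left of (8) is at most $L/2$. Hence
$$\frac{\log R}{\log L}\geqq J\Big(1-O\Big(\frac{\log\log L}{\log L}\Big)\Big),$$
and (16) gives the lower estimate. Finally, the exponent in (15) is bounded exactly when $r$ is bounded, q.e.d.

The most familiar language is that in which each excess supply is rounded separately, as in floating-point arithmetic. For it we have

THEOREM 4. *Let each component of $G(u)$ be reported through a fixed monotone rule having at most $2^d$ values, where $d=o(\log\kappa)$. For every fixed $m$ there is $c_m>0$ such that, for large $\kappa$, every successful process needs at least $(c_mL/\log L)^m$ rounds. Consequently no bound polynomial in $m$ and $\log\kappa$ is attainable with such reports.*

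PROOF. The reports partition $\mathbb R^m$ into at most $2^{md}$ products of intervals. For large $\kappa$, condition (8) holds with $J=m$ and $n=\lceil c_mL/\log L\rceil$, if $c_m$ is small enough. Theorem 2 gives the bound. The last assertion follows because $m$ is arbitrary, q.e.d.

The language of Theorem 1 compares different markets with one another, and its use requires that the auxiliary markets can be cleared. We have not determined whether separate rounding can attain (15), nor whether the upper estimate persists when some restrictions are slack or negative trial prices are forbidden.
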